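# Distribution-free equations for the exit time of the Lindley process with continuous jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Lindley process whose increments have an arbitrary distribution without atoms, shifted by a parameter $\mu$, and its first exit time from $[0,h]$. We prove that the generating function of this time, together with that for the opposite increments, is the unique solution of a closed pair of nonlinear equations in $h$ and $\mu$. The distribution enters only through the data at $h=0$. For a bounded continuous density, the transform of the position before the exit satisfies a Lax pair, that of a $(2+1)$-dimensional nonlinear Schrödinger system. The equations extend to Lévy processes under an assumption excluding atoms. They give a differential equation for the average run length of the normal CUSUM and, for Cauchy increments, a closed form recursion for all moments of the limiting exit time as $h\to\infty$.

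## 1 Introduction

A random walk with one boundary is exactly solvable for every step distribution, since Spitzer's identity [19] expresses the law of the maximum through the laws of the partial sums. Two boundaries are much harder. Explicit results normally require special steps, and each family of steps is treated by its own computation.

The Lindley process [13] displays both situations. It is defined by
$$W_n=\max(0,W_{n-1}+Z_n),\qquad W_0=x\ge0, \tag{1.1}$$
with i.i.d. increments $Z_n$. It is the waiting time in a single-server queue and the statistic of Page's CUSUM test [17]. Its position is a one-boundary problem. Its first exit time (FET) from $[0,h]$, which is the run length of the test, is a two-boundary problem.

Exact results on the FET are available for exponential observations (Gan [7]) and phase-type observations (Ivanovs and Yamazaki [10]). In continuous time they are available for jumps of one sign (see [21] and its references) and, at the level of potentials, for stable processes (Kyprianou and Watson [12]). In other cases, including the normal one, the usual method is discretization [3]. Lucrezia, Sacerdote and Zucca [14] found recursions for Laplace increments with location $\mu$ and explored the dependence on the parameters numerically. For a process started at zero, their formulae change across the lines $h=n|\mu|$.

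Here we show that these lines are characteristics of a system of equations valid for **every** increment distribution without atoms. The system involves only the generating functions of the FET for the increments $Z_n$ and $-Z_n$, and it determines them. This is Theorem 4.1, our main result. The equations and their Lévy version have the following consequences.

- The average run length of the normal CUSUM satisfies an explicit partial differential equation.
- For Cauchy increments with any location, all moments of the rescaled FET have closed form limits as $h\to\infty$.
- When the change is an exponential tilt between positive, bounded, continuous densities, the CUSUM delay at a fixed mean time to false alarm is unimodal in the reference value.
- For an even, bounded, continuous density, the variance of the FET determines the response of its mean to a small drift.

Distributions with atoms are not covered.

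Several ingredients are classical. The linear equations in $h$ used below are Krein's system [11], whose lattice version is due to Baxter [2]. They do not close by themselves; we close them by also varying $\mu$. For one boundary, using the drift as a time variable underlies the theory of concave majorants [8, 1]. The nonlinear system of Theorem 3.3 is a real form of an equation of Zakharov [22] and Strachan [20], and the passage from it to Theorem 4.1 parallels the gauge equivalence with a spin model in [16]. Its Gaussian reduction is the equation found for the Bose gas by Its, Izergin, Korepin and Slavnov [9] and extended by Claeys and Tarricone [4]. To our knowledge, it has not been shown before that such equations govern the exit times of a general random walk.

Section 2 fixes the notation. Sections 3 and 4 state the results on the position and on the FET, and Sections 5 and 6 prove them. Section 7 treats the dependence on the parameters.

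## 2 Lindley process with continuous increments

Let $Z_n=\mu+\varepsilon_n$, where the $\varepsilon_n$ are i.i.d. and have no atoms. No moments are assumed. Put $S_0=0$, $S_n=Z_1+\dots+Z_n$ and $p=\mathbb P(Z_1>0)$. For $0\le x\le h$ let
$$N_x=\min\{n\ge1:W_n>h\},\qquad N=N_0,\qquad \tau=\min\{n\ge1:S_n\notin(0,h]\}.$$
For $|z|<1$, with $z^\infty=0$, define
$$G=\mathbb E z^N,\qquad T=\mathbb E[z^\tau;S_\tau>h],\qquad C=1-\mathbb E[z^\tau;S_\tau\le0].$$
The process restarts at each visit to zero, so
$$G=T/C. \tag{2.1}$$

**Notation 2.1.** We write $F_n$ for the coefficient of $z^n$ in a series $F$, and $\dot F=z\,\partial_zF$. A check, as in $\check G$ or $\check p=1-p$, marks the quantity built from the increments $-Z_n$, regarded as a function of the same $(h,\mu)$. Thus every identity has a *mirror identity*, in which checked and unchecked symbols are exchanged and $\partial_\mu$ changes sign. In CUSUM terms, $N$ and $\check N$ are the run lengths of the upper and lower charts driven by the same increments.

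Some results use the following condition.

**(D)** $\varepsilon_1$ has a bounded continuous density $f$.

Under (D), for real $x_0=x$ and $x_n=y$, set
$$K_n(x,y)=\int_{[0,h]^{n-1}}\prod_{j=1}^n f(x_j-x_{j-1}-\mu)\,dx_1\cdots dx_{n-1},\qquad K=\sum_{n\ge1}z^nK_n. \tag{2.2}$$
Then $0\le K_n\le\sup f$. The series
$$q=K(0,h),\qquad r=K(h,0),\qquad \ell=K(0,0)$$
describe upward crossings of the strip, downward crossings and returns to a boundary.

The substitution $x_j\mapsto h-x_{n-j}$ gives $K(h,h)=\ell$. The substitution $x_j\mapsto h-x_j$ gives $\check K(x,y)=K(h-x,h-y)$. Hence $\check q=r$ and $\check\ell=\ell$.

## 3 Distribution of $W_n$ before the exit

Throughout this section we assume (D). For real $\xi$ let
$$U=1+\int_0^he^{i\xi y}K(0,y)\,dy,\qquad V=e^{i\xi h}+\int_0^he^{i\xi y}K(h,y)\,dy .$$
The next lemma is standard; its second part is an instance of Siegmund's duality [18].

**Lemma 3.1.** *For $W_0=0$ and $0\le x\le h$,*
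$$\sum_{n\ge0}z^n\,\mathbb E[e^{i\xi W_n};N>n]=\frac UC,\qquad \mathbb P(W_n\le h-x,\ N>n)=\mathbb P(N_x>n).$$

So $U/C$ describes both the position before the exit and the FET from every starting point.

**Theorem 3.2.** *We have $U=V=1$ at $h=0$, and*
$$\partial_h\begin{pmatrix}U\\V\end{pmatrix}=\begin{pmatrix}0&q\\ r&i\xi\end{pmatrix}\begin{pmatrix}U\\V\end{pmatrix},\qquad
(\partial_\mu-i\xi z\partial_z)\begin{pmatrix}U\\V\end{pmatrix}=\begin{pmatrix}\dot\ell&-\dot q\\ \dot r&-\dot\ell\end{pmatrix}\begin{pmatrix}U\\V\end{pmatrix}. \tag{3.1}$$

This is a Lax pair with spectral parameter $\xi$. Its coefficients satisfy a closed system.

**Theorem 3.3.** *We have $q=r=\ell=zf(-\mu)$ at $h=0$, and*
$$\partial_\mu q+\partial_h\dot q=2\dot\ell q,\qquad -\partial_\mu r+\partial_h\dot r=2\dot\ell r,\qquad \partial_h\ell=qr. \tag{3.2}$$
*The equations are read coefficient by coefficient, with $\pm\partial_\mu+n\partial_h$ a directional derivative. They have no other solution with these initial values, continuous coefficients and zero constant terms.*

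**Remark 3.4.** In the variables $(h,\log z,\mu)$, system (3.2) is the Zakharov–Strachan nonlinear Schrödinger system, without the imaginary unit. Without the upper boundary, Spitzer's identity gives
$$\log U=\sum_{n\ge1}\frac{z^n}{n}\,\mathbb E[e^{i\xi S_n};S_n>0],$$
and therefore $(\partial_\mu-i\xi z\partial_z)U=U\sum_{n\ge1} z^nf^{*n}(-n\mu)$. The second equation in (3.1) is the two-boundary form of this scalar equation.

## 4 First exit time of $W_n$

Call a power series in $z$ *admissible* if it has no constant term and each coefficient is continuous on $[0,\infty)\times\mathbb R$, with variation in $h$ bounded uniformly on compact sets. The $h$-derivative of such a coefficient is a locally finite measure. Below, $dG$ denotes Stieltjes integration in the threshold, with $\mu$ and $z$ fixed.

**Theorem 4.1.** *Let the law of $\varepsilon_1$ have no atoms. Then $G$ and $\check G$ are admissible and satisfy*
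$$\partial_\mu G+\partial_h\dot G+\alpha\,\partial_hG=0,\qquad -\partial_\mu\check G+\partial_h\dot{\check G}+\check\alpha\,\partial_h\check G=0 \tag{4.1}$$
*on $h>0$, coefficient by coefficient in the sense of distributions. Here*
$$\alpha=\frac z{1-z}-\frac{2\check pz}{1-\check pz}+2z\,\partial_z\int_0^h\frac{\check G\,dG}{1-G\check G}, \tag{4.2}$$
*and $\check\alpha$ is the mirror expression. At $h=0$,*
$$G=\frac{pz}{1-\check pz},\qquad \check G=\frac{\check pz}{1-pz}. \tag{4.3}$$
*No other admissible pair satisfies (4.1)–(4.3).*

For $G_n=\mathbb P(N=n)$, the first equation reads
$$(\partial_\mu+n\,\partial_h)G_n=-\sum_{k=1}^{n-1}\alpha_{n-k}\,\partial_hG_k. \tag{4.4}$$
The right side involves only $p$ and the $G_k,\check G_k$ with $k<n$. So (4.4) is a recursion in $n$, solved by integrating along the lines on which $h-n\mu$ is constant. For Laplace increments, $p$ is analytic except at $\mu=0$. The characteristics of (4.1) issuing from that point are the lines $h=n|\mu|$ seen in [14].

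Under (D), the derivatives have explicit factorizations.

**Theorem 4.2.** *Assume (D), and let $M=\begin{pmatrix}C&T\\ \check T&\check C\end{pmatrix}$. Then $M$ is continuously differentiable in $(h,\mu)$, $\det M=1-z$, and*
$$\partial_hM=-\begin{pmatrix}0&q\\ r&0\end{pmatrix}M,\qquad \partial_\mu M=\begin{pmatrix}\dot\ell&\dot q\\-\dot r&-\dot\ell\end{pmatrix}M. \tag{4.5}$$
*Consequently*
$$\partial_hG=-\frac{(1-z)q}{C^2},\qquad \partial_\mu G=\frac{(1-z)\dot q}{C^2},\qquad 1-G\check G=\frac{1-z}{C\check C}. \tag{4.6}$$
*If $0<p<1$, the series $q,r,\ell,M,G,\check G$ converge near $z=1$. The mean $L=\mathbb EN$ then satisfies, with the right sides evaluated at $z=1$,*
$$\partial_hL=\frac q{C^2},\qquad \partial_\mu L=-\frac{\dot q}{C^2},\qquad L+\check L=\frac1{C\check C}. \tag{4.7}$$

**Corollary 4.3.** *Assume (D). On any open set of parameters where $f(h-\mu)>0$, the laws of $N$ determine the laws of $\check N$, by formulae that do not involve $f$.*

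For normal increments, the means alone satisfy closed equations.

**Theorem 4.4.** *Let $\varepsilon_1$ be standard normal, so that $\check L(h,\mu)=L(h,-\mu)$. Then*
$$\frac{\partial_\mu L}{\partial_hL}=-\frac{\partial_\mu\check L}{\partial_h\check L},\qquad
\partial_\mu\log\frac{\partial_hL\;\partial_h\check L}{(L+\check L)^2}=2\mu\,\frac{\partial_\mu L}{\partial_hL}. \tag{4.8}$$
*Moreover,*
$$q_n=e^{\mu h-n\mu^2/2}c_n(h),\qquad r_n=e^{-\mu h-n\mu^2/2}c_n(h),\qquad \ell_n=e^{-n\mu^2/2}d_n(h),$$
*where*
$$nc_n'+hc_n=2\sum_{k=1}^{n-1}k\,d_kc_{n-k},\qquad d_n'=\sum_{k=1}^{n-1}c_kc_{n-k},\qquad c_n(0)=d_n(0)=\frac{\mathbf 1_{\{n=1\}}}{\sqrt{2\pi}}. \tag{4.9}$$

Together with (4.5) and (2.1), this gives the run length law of the normal CUSUM by successive integrations in $h$ alone.

We now pass to continuous time. For a Lévy process $X$ put
$$X^\mu_t=X_t+\mu t,\qquad D_t=\sup_{0\le u\le v\le t}(X^\mu_v-X^\mu_u),\qquad \mathcal N_h=\inf\{t:D_t>h\}.$$
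Thus $\mathcal N_h$ is the FET of $X^\mu$ reflected at its infimum. Checks now refer to $-X^\mu$.

**Theorem 4.5.** *Suppose that $X_t$ has no atoms for $t>0$. Suppose also that, for each $h>0$ and $\mu$, $\mathbb P(D_t=h)=\mathbb P(\check D_t=h)=0$ for almost every $t$. Then, for each $\lambda>0$, the function $\mathcal G=\mathbb Ee^{-\lambda\mathcal N_h}$ satisfies*
$$\partial_\mu\mathcal G-\partial_h\partial_\lambda\mathcal G+\left(\int_0^\infty e^{-\lambda t}\,\mathbb E\operatorname{sgn}X^\mu_t\,dt+2\,\partial_\lambda\int_h^\infty\frac{\check{\mathcal G}\,d\mathcal G}{1-\mathcal G\check{\mathcal G}}\right)\partial_h\mathcal G=0 \tag{4.10}$$
*and its mirror equation, in the sense of distributions on $h>0$, $\mu\in\mathbb R$.*

The Cauchy process stays self-similar when a drift is added. This turns (4.10) into a recursion for the moments. Put
$$\rho=\tfrac12+\tfrac1\pi\arctan\mu,\qquad \check\rho=1-\rho,\qquad \psi=\Gamma'/\Gamma .$$

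**Theorem 4.6.** *Let $\varepsilon_1$ be standard Cauchy. As $h\to\infty$, $N/h$ converges, in law and with all moments, to the time $\mathcal N_1$ of the standard Cauchy process with drift $\mu$. Write*
$$g(s,\mu)=\mathbb Ee^{-s\mathcal N_1}=\sum_{n\ge0}a_n(\mu)(-s)^n,\qquad a_n=\mathbb E\mathcal N_1^n/n!,$$
*and $\check g(s,\mu)=g(s,-\mu)$. With primes denoting $\partial_s$,*
$$\partial_\mu g=sg''+2\check\rho g'+\frac{2s\check g\,(g')^2}{1-g\check g},\qquad
-\partial_\mu\check g=s\check g''+2\rho\check g'+\frac{2sg\,(\check g')^2}{1-g\check g}. \tag{4.11}$$
*The first two coefficients are*
$$a_1=\pi\check\rho,\qquad a_2=\sin^2(\pi\rho)\left(\tfrac12+\check\rho+\check\rho^2\psi'(\rho)\right). \tag{4.12}$$
*For $n\ge3$, truncate $g$ and $\check g$ after degree $n-1$. Let $R_n$ and $\check R_n$ be the resulting coefficients of $(-s)^{n-1}$ in the right side minus the left side of the two equations (4.11). Then*
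$$\begin{pmatrix}n(n-1)-2n\check\rho+2\check\rho^2&2\check\rho^2\\2\rho^2&n(n-1)-2n\rho+2\rho^2\end{pmatrix}\begin{pmatrix}a_n\\ \check a_n\end{pmatrix}=\begin{pmatrix}R_n\\ \check R_n\end{pmatrix}, \tag{4.13}$$
*and the determinant is $n(n-1)^2(n-2)$.*

*Hence $a_n$ is a polynomial with rational coefficients in $\pi^{\pm1}$, $\rho$, $\sin\pi\rho$, $\cos\pi\rho$ and $\psi^{(k)}(\rho),\psi^{(k)}(\check\rho)$ for $1\le k<n$. At $\mu=0$ it is a rational polynomial in $\pi^{\pm1}$ and the values $\zeta(j)$ with $j$ odd, $3\le j\le n$.*

**Remark 4.7.** At $\mu=0$ we obtain
$$\mathbb E\mathcal N_1=\frac\pi2,\qquad \operatorname{Var}\mathcal N_1=2,\qquad \mathbb E\mathcal N_1^3=3\pi+\frac{3\pi^3}{16}+\frac{18+21\zeta(3)}{4\pi}.$$
One more step gives
$$\frac{-sg'}{1-g^2}=\frac12-\frac s\pi+\frac{7\zeta(3)-2}{(2\pi)^2}s^2-\frac{28\zeta(3)+\frac83-\frac{16}9\pi^2}{(2\pi)^3}s^3+O(s^4).$$
The last two numerators equal the differences between the even and odd spectral sums of orders 2 and 3 in [5, (1.8)]. Those sums concern the Cauchy generator on an interval and were obtained by a different method. We mention the agreement only as a check.

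## 5 Proofs of the theorems on the position

### 5.1 Proof of Lemma 3.1

Cut the path at its visits to zero. Each completed cycle contributes $1-C$ and the unfinished cycle contributes $U$. Summing over the number of cycles gives $U/C$.

For $W_0=x$, iteration of (1.1) gives $W_j=\max\{x+S_j,\max_{i\le j}(S_j-S_i)\}$. Hence
$$\{N_x>n\}=\{S_j-S_i\le h\ \text{for }0\le i<j\le n\}\cap\{S_j\le h-x\ \text{for }j\le n\}. \tag{5.1}$$
Reverse the order of $Z_1,\dots,Z_n$. The first event, which is $\{N>n\}$, is unchanged. The second becomes $\{W_n\le h-x\}$ for the process started at zero. ∎

### 5.2 Two variational identities

**Lemma 5.1.** *If $f$ is smooth with compact support, then*
$$\partial_hK(x,y)=K(x,h)K(h,y), \tag{5.2}$$
$$\partial_\mu K(x,y)+\partial_y\dot K(x,y)=\dot K(x,0)K(0,y)-\dot K(x,h)K(h,y). \tag{5.3}$$

*Proof.* Differentiating the upper limit of $x_j$ in (2.2) gives $K_j(x,h)K_{n-j}(h,y)$. Summing over $j$ proves (5.2).

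The integrand in (2.2) is unchanged when $\mu$ increases by $s$ and each $x_j$ increases by $js$. It is therefore annihilated by $\partial_\mu+\sum_{j=1}^nj\,\partial_{x_j}$. Integration over $[0,h]^{n-1}$ gives
$$(\partial_\mu+n\partial_y)K_n(x,y)=\sum_{j=1}^{n-1}j\,\big[K_j(x,0)K_{n-j}(0,y)-K_j(x,h)K_{n-j}(h,y)\big].$$
This is (5.3). ∎

It suffices to prove (3.1), (3.2) and (4.5) for such $f$. Indeed, any density satisfying (D) is a locally uniform and $L^1$ limit of smooth densities with compact support. The coefficients of $q,r,\ell,U,V,M$ then converge locally uniformly in $(h,\mu)$.

Each of these identities says that the derivative of one coefficient in a fixed direction is a polynomial in finitely many coefficients. Such a statement passes to the limit in integrated form. The limiting derivatives are continuous and grow at most polynomially in $n$, so the series can be differentiated term by term for $|z|<1$.

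### 5.3 Proof of Theorem 3.2

By (5.2),
$$\partial_hU=e^{i\xi h}q+q\int_0^he^{i\xi y}K(h,y)\,dy=qV.$$
Since $V(\xi)=e^{i\xi h}\check U(-\xi)$, the mirror identity gives $\partial_hV=i\xi V+rU$.

Now multiply (5.3) by $e^{i\xi y}$ and integrate by parts over $[0,h]$. The choices $x=0$ and $x=h$ give
$$\partial_\mu U-i\xi\dot U+e^{i\xi h}\dot q-\dot\ell=\dot\ell\,(U-1)-\dot q\,(V-e^{i\xi h}),$$
$$\partial_\mu V-i\xi\dot V+e^{i\xi h}\dot\ell-\dot r=\dot r\,(U-1)-\dot\ell\,(V-e^{i\xi h}).$$
The terms not containing $U$ or $V$ cancel, leaving (3.1). ∎

### 5.4 Proof of Theorem 3.3

The initial values follow from (2.2). Identity (5.2) at $x=y=0$ gives $\partial_h\ell=qr$.

In $q=K(0,h)$, both the strip and the endpoint depend on $h$. So $\partial_hq=(\partial_yK)(0,h)+q\ell$. Substituting this into (5.3) at $(x,y)=(0,h)$ gives
$$\partial_\mu q+\partial_h\dot q-\dot q\ell-q\dot\ell=\dot\ell q-\dot q\ell .$$
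This is the first equation in (3.2), and the second is its mirror.

At order $z^n$, the right sides of (3.2) involve only coefficients of lower order. The left sides differentiate in directions transversal to $h=0$. Uniqueness follows by induction. ∎

## 6 Proofs of the theorems on the FET

### 6.1 Proof of Theorem 4.2

We may take $f$ as in Lemma 5.1. By definition,
$$T=\int_h^\infty K(0,y)\,dy,\qquad 1-C=\int_{-\infty}^0K(0,y)\,dy,$$
$$\check T=\int_{-\infty}^0K(h,y)\,dy,\qquad 1-\check C=\int_h^\infty K(h,y)\,dy.$$
Identity (5.2) gives
$$\partial_hT=-q+q(1-\check C)=-q\check C,\qquad \partial_hC=-q\check T.$$
Integrating (5.3), with $x=0$, over $y>h$ and over $y<0$ gives
$$\partial_\mu T-\dot q=\dot\ell T-\dot q(1-\check C),\qquad -\partial_\mu C+\dot\ell=\dot\ell(1-C)-\dot q\check T.$$
These are the first rows in (4.5). The second rows are their mirrors.

The first coefficient matrix has trace zero, so $\det M$ does not depend on $h$. At $h=0$ it equals $(1-\check pz)(1-pz)-p\check pz^2=1-z$. Formulae (4.6) now follow from (2.1).

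Suppose $0<p<1$. Choose $k$ such that $\mathbb P(S_k>h)$ and $\mathbb P(S_k<-h)$ are positive. They are bounded below at nearby parameters. Splitting the increments into blocks of length $k$ shows that the coefficients of $q,r,\ell,M,G,\check G$ decay geometrically, locally uniformly in $(h,\mu)$. Also $C=T>0$ and $\check C=\check T>0$ at $z=1$. Hence (4.5) and (4.6) hold near $z=1$. The function
$$Q=\frac{1-G}{1-z}=\sum_{n\ge0}z^n\,\mathbb P(N>n)$$
equals $L$ at $z=1$, so dividing (4.6) by $1-z$ proves (4.7). ∎

### 6.2 Proof of Theorem 4.1

**Step 1: densities.** Assume (D). By (4.5) and (4.6),
$$\frac{\check G\,\partial_hG}{1-G\check G}=-\frac{q\check T}{C}=\frac{\partial_hC}{C}.$$
Therefore
$$\log C=\log(1-\check pz)+\int_0^h\frac{\check G\,dG}{1-G\check G},\qquad \alpha=\frac z{1-z}+\frac{2\dot C}C. \tag{6.1}$$
The first formula in (4.6) says that $q=-C^2\,\partial_hG/(1-z)$. Apply $z\partial_z$ and insert the result into the second formula:
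$$\partial_\mu G=-\partial_h\dot G-\left(\frac z{1-z}+\frac{2\dot C}C\right)\partial_hG.$$
This identity and its mirror are (4.1).

**Step 2: general laws.** By (5.1), the coefficients of $G,\check G,C,\check C$ are given by probabilities of events defined by finitely many comparisons of $S_j-S_i$, $i<j$, with $0$ or $h$. These variables have no atoms. By the portmanteau theorem, the coefficients are jointly continuous in $(h,\mu)$ and in the atomless law of $\varepsilon_1$, for the weak topology.

Furthermore, $G_n=\mathbb P(N>n-1)-\mathbb P(N>n)$ is a difference of two probabilities that are monotone in $h$. Its variation is at most $2$. So $G$ and $\check G$ are admissible.

Approximate the law weakly by smooth densities with compact support. By the joint continuity, the coefficients converge locally uniformly in $(h,\mu)$. We use Helly's theorem in the following form: if continuous functions $u_m,v_m$ converge uniformly on an interval to $u,v$, and the variations of $v_m$ are bounded, then $\int u_m\,dv_m\to\int u\,dv$.

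This carries (6.1) to the limit. By the second formula in (6.1), the coefficients of $\alpha$ converge locally uniformly. Now test (4.4) against a smooth function with compact support in $h>0$. The left side converges after integration by parts. The right side converges by Helly's theorem in $h$ and dominated convergence in $\mu$. This proves (4.1).

At $h=0$ both exit times are geometric, which gives (4.3).

**Step 3: uniqueness.** Suppose that two admissible solutions agree below order $n$. The right sides of (4.4) then coincide. The difference of their $n$-th coefficients is continuous, vanishes at $h=0$, and is annihilated by $\partial_\mu+n\partial_h$ as a distribution. It is therefore constant along lines that meet $h=0$, so it is zero. The mirror argument applies to $\check G_n$, and induction completes the proof. ∎

### 6.3 Proof of Corollary 4.3

We have $q_1=-\partial_hG_1=f(h-\mu)>0$. By (4.6),
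$$\dot q/q=-\partial_\mu G/\partial_hG$$
as formal power series. Together with $q_1$, this determines $q$. Next, $C$ is the square root of $-(1-z)q/\partial_hG$ with constant term $1$. Finally, (4.5) gives $\check G=\partial_hC/\partial_h(CG)$. ∎

### 6.4 Proof of Theorem 4.4

For the normal density, the integrand in (2.2) equals its value at $\mu=0$ multiplied by $e^{\mu(y-x)-n\mu^2/2}$. This gives the stated forms of $q_n,r_n,\ell_n$. Substitution into (3.2) gives (4.9).

The same forms show that, at $z=1$,
$$\frac{\dot q}q=\frac{\dot r}r,\qquad \partial_\mu\log(qr)=-2\mu\,\frac{\dot q}q.$$
On the other hand, (4.7) and its mirror give
$$\frac{\dot q}q=-\frac{\partial_\mu L}{\partial_hL},\qquad \frac{\dot r}r=\frac{\partial_\mu\check L}{\partial_h\check L},\qquad qr=\frac{\partial_hL\;\partial_h\check L}{(L+\check L)^2}.$$
Combining the two displays proves (4.8). ∎

### 6.5 Proof of Theorem 4.5

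For a random walk, the Sparre Andersen identity [6, XII.7] states that the first time $\tau_-\ge1$ with $S_{\tau_-}\le0$ satisfies
$$\log(1-\mathbb Ez^{\tau_-})=-\sum_{n\ge1}\frac{z^n}n\,\mathbb P(S_n\le0).$$
The left side is the limit of $\log C$ as $h\to\infty$. Hence (6.1) gives
$$\alpha=\sum_{n\ge1}z^n\,\mathbb E\operatorname{sgn}S_n-2z\,\partial_z\int_h^\infty\frac{\check G\,dG}{1-G\check G}.$$
The measures in (4.4) have local masses growing at most polynomially in $n$, so (4.1) also holds for each fixed $|z|<1$.

Apply this to $S_n=X^\mu_{n\delta}$ with $z=e^{-\lambda\delta}$. Denote the generating function by $\mathcal G^\delta$ and the last integral by $I^\delta$. The location parameter is $\delta\mu$, and $z\partial_z=-\delta^{-1}\partial_\lambda$. Multiplying (4.1) by $\delta$ gives
$$\partial_\mu\mathcal G^\delta-\partial_h\partial_\lambda\mathcal G^\delta+\Big(\delta\sum_{n\ge1}e^{-\lambda n\delta}\,\mathbb E\operatorname{sgn}X^\mu_{n\delta}+2\,\partial_\lambda I^\delta\Big)\partial_h\mathcal G^\delta=0. \tag{6.2}$$

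Let $D_t^\delta\le D_t$ be the largest increase between grid points in $[0,t]$. Then
$$\mathcal G^\delta=\lambda\int_0^\infty e^{-\lambda t}\,\mathbb P(D^\delta_t>h)\,dt.$$
For fixed $t$, the paths are right-continuous and almost surely continuous at $t$, so $D^\delta_t\to D_t$ as $\delta\to0$. Both variables are $t$-Lipschitz in $\mu$. By the hypothesis on atoms, $\mathcal G^\delta\to\mathcal G$ locally uniformly on $h>0$, $\mu\in\mathbb R$, $\operatorname{Re}\lambda>0$. The same holds for the checked functions.

The variation of $\mathcal G^\delta$ on $[h,\infty)$ is at most
$$|\lambda|\int_0^\infty e^{-t\operatorname{Re}\lambda}\,\mathbb P(D_t>h)\,dt.$$
This is locally bounded and tends to zero as $h\to\infty$, locally uniformly in $(\mu,\lambda)$. On $[h,\infty)$ we also have $|\mathcal G^\delta|\le\mathbb Ee^{-\mathcal N_h\operatorname{Re}\lambda}<1$, so the denominator in $I^\delta$ stays away from zero.

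Helly's theorem now shows that $I^\delta$ converges locally uniformly to the Stieltjes integral in (4.10). The $\lambda$-derivatives converge by Cauchy's formula. The Riemann sum in (6.2) converges locally uniformly because $X_t$ has no atoms. We can therefore pass to the limit in (6.2) as in Step 2 above. ∎

### 6.6 Proof of Theorem 4.6

**Step 1: scaling.** For the Cauchy process with drift, $D_t$ has the law of $tD_1$. So $\mathbb P(D_t=h)=0$ for all but countably many $t$, likewise for $\check D_t$, and Theorem 4.5 applies.

The Laplace transform of $N/h$ is $\mathcal G^\delta$ at threshold $1$, with $\delta=1/h$. Hence $N/h$ converges in law. For large $h$,
$$\mathbb P(N>n)\le\mathbb P(Z_1\le h)^n\le e^{-cn/h}$$
with $c>0$, so the moments converge too.

Scaling gives $\mathcal G=g(s,\mu)$ with $s=\lambda h$. Thus $\partial_h\mathcal G=\lambda g'$ and $\partial_h\partial_\lambda\mathcal G=g'+sg''$. The bracket in (4.10) equals
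$$\frac1\lambda\left(2\rho-1-\frac{2s\check gg'}{1-g\check g}\right).$$
This proves (4.11) for $s>0$. The right sides are continuous, so the equations hold classically.

The time $\mathcal N_1$ is at most the time of the first jump larger than $1$, which is exponential with mean $\pi$. Therefore $g$ is analytic for $\operatorname{Re}s>-1/\pi$ and continuous in $\mu$ there. Since $(1-g\check g)/s$ is nonzero at $s=0$, the equations integrated in $\mu$ extend to a disc around $0$. We may thus compare Taylor coefficients.

**Step 2: the first two moments.** Consider the stable process of index $\nu\in(0,1)$ with characteristic exponent
$$|\xi|^\nu e^{-i\pi\nu(\rho-1/2)\operatorname{sgn}\xi},$$
reflected at its infimum and stopped on exceeding $1$. By [12, Theorem 5], its expected occupation density from zero is
$$\omega(y)=y^{\nu\rho-1}(1-y)^{\nu\check\rho}/\Gamma(\nu),\qquad 0<y<1.$$
Its mean exit time from $x$ is $\int_0^{1-x}\omega$, as one sees by differentiating the formula in [12, Corollary 8]. By the Markov property, its first moment and half its second moment are
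$$\int_0^1\omega(y)\,dy\qquad\text{and}\qquad\iint_{x+y<1}\omega(x)\omega(y)\,dx\,dy.$$

As $\nu\uparrow1$, the exponent tends to $\sin(\pi\rho)(|\xi|-i\mu\xi)$. So the processes converge in the Skorokhod topology to $t\mapsto X^\mu_{t\sin\pi\rho}$, and the survival probabilities converge for all but countably many $t$. These probabilities have a uniform exponential bound, because the chance that a unit-time increment exceeds $1$ stays bounded below. Hence the moments converge, and
$$a_1=\sin(\pi\rho)\,\Gamma(\rho)\Gamma(1+\check\rho)=\pi\check\rho,\qquad
a_2=\sin^2(\pi\rho)\iint_{x+y<1}\left(\frac{(1-x)(1-y)}{xy}\right)^{\check\rho}dx\,dy.$$

Regard $x,y$ as independent uniform variables and put $\Lambda=\log\frac{(1-x)(1-y)}{xy}$. Then $x+y<1$ means $\Lambda>0$. With $\chi(v)=v/(e^v-1)$,
$$\mathbb P(\Lambda>v)=\int_0^1\frac{1-x}{1-x+xe^v}\,dx=-\chi'(v).$$
Two integrations by parts evaluate the double integral as
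$$\int_0^\infty e^{\check\rho v}\chi''(v)\,dv=\frac12+\check\rho+\check\rho^2\sum_{k\ge1}\frac1{(k-\check\rho)^2}.$$
The sum is $\psi'(\rho)$, which proves (4.12).

**Step 3: the recursion.** We have $a_1=\pi\check\rho$ and $a_1+\check a_1=\pi$. At order $s^{n-1}$ in the first equation of (4.11), no coefficient of index above $n$ occurs, and $a_n,\check a_n$ occur linearly. Apart from the common factor $(-1)^n$, their contributions from the three terms on the right are
$$n(n-1)a_n,\qquad 2n\check\rho\,a_n,\qquad -4n\check\rho\,a_n+2\check\rho^2(a_n+\check a_n).$$
This and the mirror computation give (4.13). Using $\rho+\check\rho=1$, the determinant simplifies to $n(n-1)^2(n-2)$.

The only other division needed in the recursion is by $a_1+\check a_1=\pi$. Since $\partial_\mu=\pi^{-1}\sin^2(\pi\rho)\,\partial_\rho$, the polynomial form follows by induction. Finally,
$$\psi^{(k)}(\tfrac12)=(-1)^{k+1}k!\,(2^{k+1}-1)\,\zeta(k+1),$$
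and the even zeta values are rational multiples of powers of $\pi$. ∎

## 7 Sensitivity analysis

Assume (D) and $f>0$. Let
$$m=\frac{\sum_n nq_n}{\sum_n q_n}\ge1$$
be the mean duration of an upward crossing of the strip. By (4.7),
$$\partial_hL>0,\qquad \partial_\mu L=-m\,\partial_hL. \tag{7.1}$$
For increments $\mu+\sigma\varepsilon_n$, the mean FET depends only on $h/\sigma$ and $\mu/\sigma$. Hence $\sigma\,\partial_\sigma L=(\mu m-h)\,\partial_hL$. The mean decreases with the noise level where $\mu m<h$ and increases where $\mu m>h$.

Next consider the change-point model of [14], with a general density in place of the Laplace one. The observations $Y_n$ have density $f$ before the change and $f_\theta(y)=e^{\theta y-b(\theta)}f(y)$ after it, where $\theta>0$. The CUSUM with reference value $k$ has increments $Y_n-k$. Let $L^0(k,h)$ and $L^1(k,h)$ be its mean run lengths under $f$ and $f_\theta$.

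Moustakides [15] proved that the likelihood ratio choice $k=b(\theta)/\theta$ is optimal. The following result shows that every move towards this value improves the test.

**Theorem 7.1.** *Let $f$ and $f_\theta$ be positive, bounded and continuous densities. Fix $\gamma>1$ and define $k_\gamma$ by $\int_{k_\gamma}^\infty f=1/\gamma$. For each $k<k_\gamma$ there is a unique $h(k)>0$ with $L^0(k,h(k))=\gamma$, and*
$$\operatorname{sgn}\frac d{dk}L^1(k,h(k))=\operatorname{sgn}\big(\theta k-b(\theta)\big).$$

*Proof.* As $h$ grows, $L^0$ increases strictly from $L^0(k,0)<\gamma$ to infinity. So $h(k)$ exists and is unique. It is continuously differentiable by the implicit function theorem. Here $\mu=-k$, so (7.1) gives $h'(k)=-m^0$ and
$$\frac d{dk}L^1(k,h(k))=(m^1-m^0)\,\partial_hL^1.$$
By (2.2), $q^1_n=e^{\theta h+n(\theta k-b(\theta))}q_n^0$, and every $q_n^0$ is positive. Thus the normalized weights $q^1_n$ are an exponential tilt of the nondegenerate normalized weights $q^0_n$. Such a tilt moves the mean strictly in the direction of its parameter, which is $\theta k-b(\theta)$. ∎

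Finally, for symmetric increments the effect of a small drift can be read from the fluctuations at zero drift.

**Theorem 7.2.** *If $f$ is even and satisfies (D), then at $\mu=0$*
$$\partial_\mu\log\mathbb EN=-\frac12\,\partial_h\,\frac{\operatorname{Var}N}{\mathbb EN}.$$

*Proof.* At $\mu=0$ we have $\check G=G$ and $\check C=C$. So (4.6) becomes
$$\partial_hG=-(1-G^2)q,\qquad \partial_\mu G=(1-G^2)\dot q.$$
Let $F=\log\big((1+G)/Q\big)$ with $Q=(1-G)/(1-z)$. This function is analytic near $z=1$. At $\mu=0$ it satisfies $\partial_hF=-2q$ and $\partial_\mu F=2\dot q$, whence $\partial_\mu F=-\partial_h\dot F$. At $z=1$,
$$F=\log\frac2L,\qquad \dot F=\frac L2-\frac{\mathbb E[N(N-1)]}{2L}=\frac12-\frac{\operatorname{Var}N}{2L}.$$
The result follows. ∎

For example, take the Laplace density $f(y)=e^{-|y|}/2$ and $\mu=0$, and put $\kappa=\sqrt{1-z}$. Conditioning on the first step shows that $v(x)=\mathbb Ez^{N_x}$ solves
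$$v''=\kappa^2v,\qquad v'(0)=\kappa^2v(0),\qquad v(h)+v'(h)=z.$$
Hence $G=1/\cosh(\kappa h+2\operatorname{artanh}\kappa)$. With $c=h+2$, the mean is $c^2/2$ and the variance is $c^4/6+c^2/2-4c/3$. Theorem 7.2 gives
$$\mathbb EN=\frac{c^2}2-\frac{c^3+4}6\,\mu+o(\mu)\qquad(\mu\to0).$$
This is the regime in which the number of parameter domains in the recursions of [14] grows without bound.
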